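\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for projected fixed-point iteration
on a low-rank matrix manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolesnikov and Oseledets showed that, near a low-rank fixed point, a
contraction keeps its convergence rate when every step is retracted by the
projector-splitting scheme. We give a short proof of their theorem, based on
the identity $X=XX^{+}X$ and one telescoping sum. The proof needs a weaker
condition on the initial point and gives a smaller constant. An example shows
that the resulting radius of convergence is optimal within a factor of two.
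\end{abstract}

\section{Introduction}
When a large matrix problem has a low-rank solution, one can save storage by
keeping all iterates in the set $\mathcal{M}_r$ of real $n\times m$ matrices
of rank at most $r$. This requires a retraction after every step \cite{AO},
and one would like to know that the retraction does not slow the method down.
For the projector-splitting retraction this is the main result of Kolesnikov
and Oseledets \cite[Theorem 5.2]{KO}. The purpose of this paper is to prove
it more simply.

Throughout, $\|\cdot\|$ is the Frobenius norm. Let $0\ne X_*\in\mathcal{M}_r$,
and let $\sigma$ be the smallest nonzero singular value of $X_*$. Let $\Phi$
be a mapping of $\mathbb{R}^{n\times m}$ such that, for some $0<\delta<1$,
\begin{equation}\label{contr}
 \|\Phi(Y)-X_*\|\le\delta\|Y-X_*\|,\qquad Y\in\mathcal{M}_r .
\end{equation}
Every contraction with constant $\delta$ and fixed point $X_*$ has this
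property. Starting from $Y_0\in\mathcal{M}_r$, the projected iteration is
\begin{equation}\label{iter}
 Y_{k+1}=\mathcal{I}\bigl(Y_k,\Phi(Y_k)-Y_k\bigr),\qquad k=0,1,\ldots,
\end{equation}
with the integrator $\mathcal{I}$ of Section~\ref{sec:int}. The goal is to
bound the error $E_k=Y_k-X_*$ by an explicit multiple of $\delta^k\|E_0\|$.

As in \cite{KO}, we split the error into a tangent and a normal part. The
simplification comes from bounding the normal part by the product of the old
error and the \emph{new} one. This leads to
\[
 \|E_{k+1}\|^2\le\delta^2\|E_k\|^2+\sigma^{-2}\|E_k\|^2\|E_{k+1}\|^2 .
\]
The inequality holds however large the errors are, so there is no smallness
condition to carry from step to step. It is linear in the reciprocals
$\|E_k\|^{-2}$, so it can be summed. Sections \ref{sec:int}--\ref{sec:err}
contain the complete proof and rely on no outside results.

\section{Projector-splitting integrator}\label{sec:int}
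The iterates are stored as $Y_k=U_kS_kV_k^\top$, where $U_k$ and $V_k$ have
$r$ orthonormal columns. For a direction $D$, the integrator of Lubich and
Oseledets \cite{LO} computes $Y_1=\mathcal{I}(Y_0,D)=U_1S_1V_1^\top$ from
\begin{equation}\label{alg}
\begin{aligned}
 U_1S'&=U_0S_0+DV_0 &&\text{(QR factorization)},\\
 S''&=S'-U_1^\top DV_0,\\
 V_1S_1^\top&=V_0(S'')^\top+D^\top U_1 &&\text{(QR factorization)}.
\end{aligned}
\end{equation}
Any choice of the thin QR factorizations is allowed, and $S_k$ may be
singular. We use the orthogonal projectors
\[
 P=I-U_1U_1^\top,\qquad Q_k=I-V_kV_k^\top,
\]
and the following known description of a step (see \cite{LO} and
\cite[Lemma 2.1]{KO}).

\begin{lemma}\label{lem:step}
If $Z=Y_0+D$, then $Y_1=Z-PZQ_0$.
\end{lemma}
\begin{proof}
The first line of \eqref{alg} says that $U_1S'=ZV_0$. Hence $PZV_0=0$, that
is, $PZ=PZQ_0$. The second line becomes $S''=U_1^\top Y_0V_0$. Since
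$Y_0V_0V_0^\top=Y_0$, the third gives
$S_1V_1^\top=S''V_0^\top+U_1^\top D=U_1^\top Z$. Thus
$Y_1=U_1U_1^\top Z=Z-PZ=Z-PZQ_0$.
\end{proof}

\section{Tangent and normal parts of the error}
In the first step of \eqref{iter} we have $Z=\Phi(Y_0)=X_*+H$, where
$\|H\|\le\delta\|E_0\|$ by \eqref{contr}. Lemma~\ref{lem:step} gives
\[
 E_1=(H-PHQ_0)-PX_*Q_0 .
\]
The map $A\mapsto PAQ_0$ is an orthogonal projector in the Frobenius inner
product. (Its range is the normal space of the manifold at $U_1V_0^\top$.)
So the two terms are orthogonal, the first has norm at most $\|H\|$, and
\begin{equation}\label{split}
 \|E_1\|^2\le\delta^2\|E_0\|^2+\|PX_*Q_0\|^2 .
\end{equation}

\section{Estimate for the normal part}
The last term of \eqref{split} factors through the new error.

\begin{lemma}\label{lem:normal}
We have $\|PX_*Q_0\|\le\sigma^{-1}\|E_1\|\,\|X_*Q_0\|$.
\end{lemma}
\begin{proof}
The pseudoinverse $X_*^{+}$ has spectral norm $\sigma^{-1}$, and
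\[
 PX_*Q_0=(PX_*)\,X_*^{+}\,(X_*Q_0).
\]
Since $PY_1=0$, the first factor equals $-PE_1$ and has norm at most
$\|E_1\|$.
\end{proof}

\section{Error estimate}\label{sec:err}
Put
\begin{equation}\label{vars}
 s=\delta^2,\qquad p_k=\frac{\|E_k\|^2}{\sigma^2},\qquad
 q_k=\frac{\|X_*Q_k\|^2}{\sigma^2},\qquad a=\frac{s\,p_0}{1-s}.
\end{equation}
When $X_*$ has rank $r$, the variables $s,p_k,q_k$ are those of
\cite[(5.4)]{KO}. There $\|X_*Q_k\|^2$ is written as the weighted sum of
squared sines $\sum_i s_i^2\|Q_kv_i\|^2$, where $s_i$ and $v_i$ are the
singular values and right singular vectors of $X_*$.

Inequality \eqref{split} and Lemma~\ref{lem:normal} apply to every step and
give $p_{k+1}\le sp_k+q_kp_{k+1}$. Also $X_*Q_k=-E_kQ_k$, because
$Y_kQ_k=0$. Hence
\begin{equation}\label{rec}
 (1-q_k)\,p_{k+1}\le s\,p_k,\qquad 0\le q_k\le p_k .
\end{equation}

\begin{theorem}\label{thm:main}
If $c=1-q_0-a$ is positive, then $p_k\le p_0s^k/c$ for all $k\ge0$, that is,
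\[
 \|Y_k-X_*\|\le c^{-1/2}\,\delta^k\,\|Y_0-X_*\| .
\]
\end{theorem}
\begin{proof}
By \eqref{rec}, once some $p_j$ vanishes, all later ones do. So we may assume
that $p_0,\ldots,p_k>0$ and put $w_j=p_0s^j/p_j$. Then $w_0=1$, and
\eqref{rec} reads
\[
 w_j-w_{j+1}\le q_jw_j\le p_0s^j,\qquad 0\le j<k .
\]
Sum over $j$, using the first bound for $j=0$ and the second for $j\ge1$.
The result is $1-w_k\le q_0+a$, that is, $w_k\ge c$.
\end{proof}

Since $q_0\le p_0$, we have $c\ge1-p_0/(1-s)$. In particular, the theorem
applies to every $Y_0\in\mathcal{M}_r$ with
\begin{equation}\label{ball}
 \|Y_0-X_*\|<\sigma\sqrt{1-\delta^2}.
\end{equation}
The original statement follows by comparing constants.

\begin{corollary}[{\cite[Theorem 5.2]{KO}}]\label{cor:KO}
Suppose that $p_0>0$, $q_0\le1$ and $4a<(1-q_0)^2$, and let
\[
 c_*=\frac{a}{1-q_0}\cdot\frac{2}{1+\sqrt{1-4a/(1-q_0)^2}} .
\]
Then for all $k\ge0$
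\[
 p_k<\frac{p_0}{c_*}\,s^k,\qquad
 0<c_*\le1-\sum_{j=0}^kq_j,\qquad c_*\le1-q_k-sp_k .
\]
\end{corollary}
\begin{proof}
The number $c_*$ is a positive root of $x+a/x=1-q_0$. Hence $c_*<1$ and
$c_*=1-q_0-a/c_*<c$, so Theorem~\ref{thm:main} applies and gives the first
claim. By $q_j\le p_j\le p_0s^j/c$, both $\sum_{j\le k}q_j$ and $q_k+sp_k$
are at most $q_0+a/c$, which is less than $q_0+a/c_*=1-c_*$.
\end{proof}

This completes the proof. The next two remarks concern only the wording of
the statement in \cite{KO}.

\begin{remark}
The chain of inequalities in \cite[(5.6)]{KO} ends with
$1-\sum_{j\le k}q_j\le sp_{k-1}+q_{k-1}$. This is a misprint: the right side
tends to zero, while the left side stays above $c_*$. The proof in \cite{KO}
ends with the bound $1-q_k-sp_k$ for $c_*$, which is what we have stated.
\end{remark}

\begin{remark}
One may also read the theorem as a statement about arbitrary nonnegative
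sequences that satisfy the recurrence \cite[(5.5)]{KO},
\begin{equation}\label{oldrec}
 p_{k+1}\le sp_k+q_k\,\frac{sp_k-q_{k+1}}{1-q_k-q_{k+1}},\qquad
 0\le q_{k+1}\le sp_k .
\end{equation}
The same argument covers this reading. Suppose that $q_j+sp_j<1$ for $j<k$.
At these steps the fraction is largest for $q_{j+1}=0$, so $p_{j+1}$ and
$q_{j+1}$ are both at most $sp_j/(1-q_j)$. The proof of
Theorem~\ref{thm:main}, with $\max(p_j,q_j)$ in place of $p_j$ for $j\ge1$,
gives $\max(p_k,q_k)\le p_0s^k/c$ if $k\ge1$. Therefore
$q_k+sp_k\le q_0+a/c<1$, which also holds for $k=0$. By induction the bounds
used in Corollary~\ref{cor:KO} hold for all $k$.
\end{remark}

\section{Counter-examples}
It is shown in \cite[Section 6]{KO} that the iteration can fail when it starts
far from $X_*$. The next example places such a failure close to the ball
\eqref{ball}: the ratio of the radii is less than $2$, and tends to $1$ as
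$\delta\to0$. In this section $n=m=2$ and $r=1$.

\begin{theorem}\label{thm:ex}
For every $0<\delta<1$ there are an affine contraction $\Phi$ with constant
$\delta$ and rank-one fixed point $X_*$, and a rank-one matrix $Y_0$, such that
\[
 \|Y_0-X_*\|=\frac{2}{2-\delta^2}\,\sigma\sqrt{1-\delta^2}
 \qquad\text{and}\qquad Y_k=Y_0\quad\text{for all }k .
\]
\end{theorem}
\begin{proof}
Choose $t>0$ with $\delta^2=2/(2+t^2)$, and let
\[
 X_*=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad
 Y_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
 Z=\begin{pmatrix}1&0\\0&t^2\end{pmatrix}.
\]
Then $\sigma=1+t^2$ and $\|E_0\|=t\sqrt{2+t^2}$, which is the stated distance.
Since $\|Z-X_*\|=t\sqrt2=\delta\|E_0\|$, the map
\[
 \Phi(Y)=X_*+\frac{\langle Y-X_*,E_0\rangle}{\|E_0\|^2}\,(Z-X_*)
\]
is a contraction with constant $\delta$, and $\Phi(Y_0)=Z$. In \eqref{alg}
both $V_0$ and $U_1$ equal $e_1$ up to sign, so $Y_1=Z-PZQ_0=Y_0$.
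\end{proof}

\begin{remark}
In terms of norms, Corollary~\ref{cor:KO} says that
$\|E_k\|<c_*^{-1/2}\delta^k\|E_0\|$, and so also
$\|E_k\|<c_*^{-1}\delta^k\|E_0\|$. The restatement in norms printed as
\cite[Corollary 5.3]{KO} has lost some factors, and needs two corrections.

First, its hypothesis $4\|E_0\|<\sigma^4(1-q_0)^2$ is not invariant under
scaling. The stationary example above satisfies it once $X_*$, $Y_0$ and $Z$
are multiplied by a large number.

Second, its constant for $\sigma=1$ is $(1-q_0)/c_*$ instead of $1/c_*$. This
is too small even under the hypothesis of Corollary~\ref{cor:KO}. Take
$X_*=e_1(\cos\theta,\sin\theta)$, $Y_0=\cos\theta\,e_1e_1^\top$ and
$\Phi(Y)=X_*+\delta(Y-X_*)^\top$. Then $p_0=q_0=\sin^2\theta$, and $U_1$ is
parallel to $(\cos\theta,-\delta\sin\theta)^\top$, so
\[
 \|E_1\|\ge\|PX_*\|
 =\frac{\delta\|E_0\|}{\sqrt{\cos^2\theta+sp_0}}
 \ge\frac{\delta\|E_0\|}{\sqrt{\cos^2\theta+a}} .
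\]
Let $\cos\theta=1/10$ and choose $\delta$ so that $a=2\cdot10^{-5}$. Then
$4a<(1-q_0)^2$ and $(1-q_0)/c_*<5$, but $\|E_1\|>9\delta\|E_0\|$.
\end{remark}

\section{Related work}
The integrator \eqref{alg} is due to Lubich and Oseledets \cite{LO}. Absil and
Oseledets \cite{AO} studied it as a retraction.

The convergence theorem, the splitting \eqref{split} and the variables
$p_k,q_k$ come from \cite{KO}, which contains the only earlier proof of the
theorem known to us. That proof uses a block representation of the step and
the left and right angles of each singular vector of $X_*$ to reach
\eqref{oldrec} under a smallness assumption. It then bounds a product of
factors $1-q_{j+1}/(1-q_j)$, and controls $p_k$ and $\sum_jq_j$ by a joint
induction that closes because $c_*$ solves a quadratic equation. Here
Lemma~\ref{lem:normal} replaces the first stage and a telescoping sum replaces
the second. The first inequality in \eqref{rec} can also be deduced from the
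principal-angle bound \cite[Theorem 4.1]{KO}, which has a longer proof and is
not used in the convergence argument of \cite{KO}.

Lemma~\ref{lem:normal} is a two-point form of a standard curvature estimate:
for $X$ and $Y$ of rank $r$, the component of $X$ normal to the manifold at $Y$
has norm at most $\|X-Y\|^2/\sigma_r(X)$. See Wei, Cai, Chan and Leung
\cite[Section 4]{WCCL}, who use it to analyse Riemannian gradient descent with
the truncated SVD. Our observation is that for projector splitting the left
projector belongs to $Y_{k+1}$ and the right one to $Y_k$, so each iterate
supplies one factor. Passing to reciprocals is the classical way to solve a
linear fractional recurrence.

Two later papers treat nearby questions. Oseledets, Rakhuba and Uschmajew
\cite{ORU} obtain local convergence rates for alternating low-rank methods by
linearizing at the fixed point. Such an argument gives an asymptotic rate,
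whereas the theorem above has an explicit neighbourhood and constant and
assumes no differentiability. Zhang and Hu \cite[Theorem 3.1]{ZH} prove an
algebraic one-step estimate for the integrator with an inexact increment,
under a range condition on the target matrix, and apply it to time integration.

\section{Conclusions and perspectives}
The convergence theorem of \cite{KO} follows from the two inequalities
\eqref{rec}, which hold at every step without any condition on the error. Its
hypothesis $4a<(1-q_0)^2$ can be relaxed to $a<1-q_0$, its constant $c_*$ can be
raised to $1-q_0-a$, and the rank of $X_*$ may be smaller than $r$.

The largest radius that guarantees convergence for all contractions with
constant $\delta$ lies between the values in \eqref{ball} and
Theorem~\ref{thm:ex}; we have not determined it. The staircase behaviour
observed in \cite{KO} for errors much larger than $\sigma$ is also outside the
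scope of our estimate.

\end{document}
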